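\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\sinc}{\mathrm{sinc}}
\newcommand{\rank}{\mathrm{rank}\,}
\def\<{\leqslant}
\def\>{\geqslant}
\def\Re{\mathrm{Re}}
\def\mR{\mathbb{R}}
\def\Tr{\mathrm{Tr}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\bE{\mathbf{E}}
\def\tE{\widetilde{\mathbf{E}}}
\def\bP{\mathbf{P}}
\def\bJ{\mathbf{J}}
\def\bra{\langle}
\def\ket{\rangle}
\def\cC{\mathcal{C}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cM{\mathcal{M}}
\def\cV{\mathcal{V}}
\def\sA{\mathsf{A}}
\def\sD{\mathsf{D}}
\def\sE{\mathsf{E}}
\def\sF{\mathsf{F}}
\def\sG{\mathsf{G}}
\def\sH{\mathsf{H}}
\def\sM{\mathsf{M}}
\def\sN{\mathsf{N}}
\def\sP{\mathsf{P}}
\def\sY{\mathsf{Y}}
\def\pb{\mathsf{b}}
\def\pq{\mathsf{q}}
\def\pp{\mathsf{p}}
\def\ch{\mathsf{c}}
\def\eps{\epsilon}
\def\Ups{\Upsilon}
\def\gc{\gamma_{\mathrm{c}}}

\begin{document}
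\begin{frontmatter}
\title{\large Nonlinear Measurement-based Feedback Can Outperform All Affine Controllers for Linear Quantum Systems at Small Risk Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks whether linear feedback is optimal for a linear quantum plant with a quadratic-exponential functional (QEF) as the cost, as it is for classical plants. The plant is driven by vacuum fields and satisfies standard LQG and minimum phase assumptions. Two frequency-domain constants $\gamma\>\gc\>0$, determined by the commutator between the measurement and the penalized variables, quantify the failure of linearity. For a small risk sensitivity $\theta$, affine controllers of any order, including time-varying ones, improve the QEF growth rate of the LQG controller only by $O(\theta^3)$. A controller whose gain is scheduled by the back-action evading part of the measurement improves it by $\gc\theta^2/6+O(\theta^{5/2})$, and this is the optimum among such controllers. If $\gamma>0$, a horizon-dependent nonlinear controller also makes a small overrun of the LQG cost rate exponentially less probable than any affine controller does. For the conventional weights, $\gamma>0$ generically, and $\gc>0$ generically when the measured channels outnumber the penalized plant variables.
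\end{abstract}
\end{frontmatter}

\section{Introduction}

Linear controllers owe their place in stochastic control to optimality theorems. For a classical linear plant with Gaussian noise, they are optimal among all causal controllers for the mean square cost and also for its exponential, risk-sensitive version \citep{J_1973,W_1981,BV_1985}. The counterexample of \cite{W_1968} needs decision makers with different information. For open quantum harmonic oscillators (OQHOs) under continuous measurement, the mean square problem is again solved by a linear quadratic Gaussian (LQG) controller \citep{B_1983,DJ_1999}, and risk-sensitive costs built from time-ordered exponentials can be treated by dynamic programming \citep{J_2004,DDJW_2006}.

The quadratic-exponential functional (QEF) of \cite{VPJ_2017} is the usual exponential moment of the integrated quadratic cost. It therefore bounds the tail of the distribution of this cost, which is one of the main reasons for minimizing it. The QEF and its growth rate have been computed for Gaussian processes \citep{VPJ_2019,VPJ_2021}. \cite{VJP_2019} posed the problem of minimizing the growth rate by measurement-based feedback and obtained first-order optimality conditions for linear time invariant (LTI) controllers; see \cite{VP_2023} for coherent feedback. They also observed that a classical controller changes the two-point commutators of the plant variables. As far as we know, it has not been established whether a nonlinear controller can do better than the linear ones.

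The present paper shows that it can, and that the reason lies in these commutators. We work under standard LQG assumptions and a minimum phase condition. Let $\Ups_0$ and $\sigma$ be the growth rates of the mean and the variance of the cost under LQG control. We introduce two further constants with $0\<\gc\<\gamma\<\sigma$ and prove two results.

The first concerns the optimal QEF growth rate for a small risk sensitivity $\theta$. Over all affine controllers, it is $\Ups_0\theta+\frac12\sigma\theta^2+O(\theta^3)$. Over the controllers whose gains may depend on the part of the measurement record that commutes with the criterion process, it is $\Ups_0\theta+\frac12(\sigma-\frac13\gc)\theta^2+O(\theta^{5/2})$. Thus, for $\gc>0$ and small $\theta$, nonlinearity gains more than any linear redesign of the LQG controller, by a factor which is unbounded as $\theta\to0$.

The second concerns the probability that the cost over $[0,T]$ exceeds $(\Ups_0+\eps)T$, and assumes $\gamma>0$. To leading order in small $\eps$, its exponential decay rate is at most $\eps^2/(2\sigma)$ for affine controllers and at least $\eps^2/(2(\sigma-\frac13\gamma))$ for an explicit horizon-dependent nonlinear controller. For the conventional weights, $\gamma>0$ holds generically, even with one measured channel, and $\gc>0$ holds generically when the measured channels outnumber the penalized plant variables. We do not determine the optimum over all nonlinear controllers.

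The mechanism is visible for one mode in the vacuum state, with quadratures $q,p$ of unit variance and $[q,p]=2i$. For real $\beta$ and $0<t<\theta$,
\begin{equation}
\label{toy}
 \bE\,\re^{t(\beta p+q^2/(2\theta))}
 =\big(1-\tfrac t\theta\big)^{-1/2}
 \exp\big(\tfrac12\beta^2t^2\big(1-\tfrac{t}{3\theta}\big)\big).
\end{equation}
If $\beta$ is large, the nonnegative term $q^2/(2\theta)$ \emph{lowers} the exponent, by up to one third. This is impossible for commuting variables. Formula (\ref{toy}) describes the momentum distribution of a cubic phase state \citep{GKP_2001}, and the effect is akin to quantum backflow \citep{BM_1994,EFV_2005}. Our controllers spend control effort on a few collective variables which are conjugate to the fluctuation of the cost. These variables are nonlinear functions of the record.

Section~\ref{sec:sys} recalls the plant and its LQG controller. Section~\ref{sec:class} defines the controller classes. Section~\ref{sec:const} introduces the criteria and the constants. Sections~\ref{sec:QEF} and~\ref{sec:tail} prove the two results, and Section~\ref{sec:ex} evaluates them for a cavity. Section~\ref{sec:conc} concludes. Three appendices contain lemmas on Gaussian QEFs, asymptotic traces and pair operators.

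\section{Quantum plant and its LQG controller}
\label{sec:sys}

We use the model of \cite{VJP_2019}. The vector $X$ of $n$ plant variables, with $[X,X^\rT]=2i\Theta$, and the $r$-channel observation $Z$ obey
\begin{equation}
\label{plant}
 \rd X=(AX+EU)\rd t+B\rd W,\quad \rd Z=CX\rd t+D\rd W.
\end{equation}
Here $U$ is a classical $\mR^d$-valued control, and $W$ is an $m$-channel quantum Wiener process in the vacuum state \citep{HP_1984}, with $\rd W\rd W^\rT=(I+iJ)\rd t$ for an orthogonal antisymmetric $J$. Physical realizability gives
\begin{equation}
\label{PR}
\begin{gathered}
 A\Theta+\Theta A^\rT+BJB^\rT=0,\\
 \Theta C^\rT+BJD^\rT=0,\qquad DJD^\rT=0.
\end{gathered}
\end{equation}
The criterion process and the cost are
\begin{equation}
\label{cost}
 \cV:=SX+KU,\qquad H_T:=\tfrac12\int_0^T\cV^\rT\cV\rd t.
\end{equation}
We take $D$ of full row rank and $K$ of full column rank, and rescale $Z$, $U$ so that $DD^\rT=I$ and $K^\rT K=I$. The following assumptions are in force throughout.
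\begin{itemize}
\item[(A1)] The equation $AP+PA^\rT+BB^\rT=bb^\rT$, where $b:=PC^\rT+BD^\rT$, has a symmetric solution for which $A_1:=A-bC$ is Hurwitz.
\item[(A2)] The pair $(A,E)$ is stabilizable, and the pair $(A-EK^\rT S,(I-KK^\rT)S)$ is detectable.
\item[(A3)] The plant starts in the zero-mean Gaussian state with covariance $P+i\Theta$.
\end{itemize}
The detectability in (A2) is the minimum phase condition. It holds if $K^\rT S=0$ and $(A,S)$ is detectable, and also for filtering ($E=0$) of a stable plant. We call the weights \emph{conventional} if $K^\rT S=0$ and $S\ne0$. By (A2), the equation $A^\rT R+RA+S^\rT S=c^\rT c$, where $c:=-E^\rT R-K^\rT S$, has a symmetric solution for which $A_2:=A+Ec$ is Hurwitz \citep{ZDG_1996}. With $S_2:=S+Kc$,
\begin{equation}
\label{ARE}
 A_2^\rT R+RA_2+S_2^\rT S_2=0,\qquad K^\rT S_2+E^\rT R=0.
\end{equation}

The Kalman filter is $\rd\xi=(A\xi+EU)\rd t+b\rd\cI$ with $\xi(0)=0$ and the innovation $\rd\cI:=\rd Z-C\xi\rd t$. The error $e:=X-\xi$ and the innovation do not depend on the control:
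$$
 \rd e=A_1e\rd t+(B-bD)\rd W,\qquad \rd\cI=Ce\rd t+D\rd W.
$$
By (\ref{PR}) and (A1), the invariant covariance of $e$ is $P+i\Theta$. In view of (A3), we can extend $W$ to negative times and treat $e$ and $\rd\cI$ as stationary. We write
$$
 U=c\xi+u,
$$
so that $u=0$ is the LQG controller. The transfer functions from $\rd W$ to $\rd\cI$, from $\rd W$ to $\cV$, and from $u$ to $\cV$ are
\begin{align*}
 G(s)&:=D+C(sI-A_1)^{-1}(B-bD),\\
 F(s)&:=S(sI-A_1)^{-1}(B-bD)+S_2(sI-A_2)^{-1}bG(s),\\
 L(s)&:=K+S_2(sI-A_2)^{-1}E.
\end{align*}
On the imaginary axis, (\ref{PR}), (A1) and (\ref{ARE}) yield
\begin{equation}
\label{GG}
\begin{gathered}
 GG^*=I,\qquad GJG^*=0,\qquad L^*L=I,\\
 \Lambda:=GJF^*=C(sI-A_1)^{-1}\Theta S^\rT.
\end{gathered}
\end{equation}
Hence $\cI$ is a classical standard Wiener process, and $\Lambda$ describes its two-point commutator with $\cV$. The error $e(t)$ commutes with, and is uncorrelated with, the innovations before $t$.

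Let $\cH:=L^2(\mR,\mR^m)$ and $W(h):=\int h^\rT\rd W$ for $h\in\cH$. Functions of the frequency are identified with Fourier multipliers. For a Hilbert--Schmidt operator $\sF$ on $\cH$, the process $\sF W$ is defined by $\bra f,\sF W\ket=W(\sF^*f)$. Its value at time $t$ is obtained by applying $W$ to the \emph{rows} of $\sF$ at $t$. We use $|\cdot|$ for vector norms (including $L^2$ norms), $\|\cdot\|$ for operator norms, $\|\cdot\|_2$ and $\bra\cdot,\cdot\ket_2$ for the Hilbert--Schmidt norm and inner product, and $\sP[\cdot]$ for orthogonal projections. On $[0,T]$,
\begin{equation}
\label{VFL}
 \cV=F_TW+L_Tu.
\end{equation}
Here $L_T$ is the truncation of $L$, and $F_T$ is the truncation of $F$ with a transient removed to account for $\xi(0)=0$. The transient depends only on innovations and has a bounded Hilbert--Schmidt norm. Thus $\|F_T\|=O(1)$ and $\|F_T\|_2=O(\sqrt T)$.

Since $\int f^\rT\rd\cI=W(G^*f)$, the record on an interval $\iota$ corresponds to the subspace $\cM_\iota:=G^*L^2(\iota,\mR^r)$. By (\ref{GG}), $J\cM_{\mR}\perp\cM_{\mR}$. We abbreviate $\cM_t:=\cM_{[0,t]}$.

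\begin{lem}
\label{lem:LQ}
Let $a_t$ be the rows of $L_T^*F_T$. Uniformly in $T$,
$$
 |L_Tu|\<|u|=O(|L_Tu|),\qquad \int_0^T|\sP[\cM_t]a_t|^2\rd t=O(1).
$$
\hfill$\square$
\end{lem}
\begin{pf}
The first inequality follows from $L^*L=I$. If $y=L_Tu$, then $y=Sx+KU$, where $\dot x=Ax+EU$, $x(0)=0$ and $U=cx+u$. Hence $U=K^\rT(y-Sx)$, $\dot x=(A-EK^\rT S)x+EK^\rT y$ and $(I-KK^\rT)(Sx-y)=0$. A stabilizing output injection, which exists by (A2), gives $|x|=O(|y|)$, and so $|u|=O(|y|)$.

Under LQG control, the projection of $\cV(s)$, $s\>t$, on the record up to $t$ is $S_2\re^{(s-t)A_2}\xi(t)$. By (\ref{ARE}), the projection of $W(a_t)$ is therefore $-E^\rT\re^{(T-t)A_2^\rT}R\re^{(T-t)A_2}\xi(t)$, whose variance has a bounded integral.
\hfill$\blacksquare$
\end{pf}

\section{Affine and scheduled controllers}
\label{sec:class}

A controller on $[0,T]$ is a process $u$ adapted to the innovation on $[0,T]$, with $\bE|u|^2<\infty$. It is \emph{affine} if
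$$
 u(t)=u_0(t)+W(k_t),\qquad k_t\in\cM_t^d,
$$
where $u_0$ and $k$ are deterministic. This covers linear controllers of any order, time-varying or not, which may depend on $T$.

The \emph{classical part} of the record on $\iota$ is described by
\begin{equation}
\label{cC}
 \cC_\iota:=\{G^*f:\ f\in L^2(\iota,\mR^r),\ \Lambda^*f=0\},\qquad \cC_t:=\cC_{[0,t]}.
\end{equation}
For $h\in\cC_\iota$ we have $F_TJh=0$, so $W(h)$ commutes with $\cV$ at all times and under every controller. Such variables are back-action evading with respect to the criterion; compare \cite{TC_2012} and \cite{DLZ_2026}. They exist whenever $r>\rank S$.

A controller is \emph{scheduled} if $u(t)=u_0(t)+W(k_t)$, where $u_0(t)\in\mR^d$ and $k_t\in(\cM_t\ominus\cC_t)^d$ are measurable functions of $t$ and of the variables $W(h)$, $h\in\cC_t$. These variables are independent of those in $\cM_t\ominus\cC_t$, so $W(k_t)$ is well defined. Affine controllers are scheduled.

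We will condition on classical variables as follows. Let $\cC$ be a closed subspace of $\cC_T$, and let $x$ denote the white noise $W(h)$, $h\in\cC$. Put
\begin{equation}
\label{split}
\begin{gathered}
 F_1:=F_T\sP[\cC],\qquad F_0:=F_T-F_1,\\
 y:=F_1x,\qquad \ell:=F_0^*y,\qquad \beta:=\sP[\cM_T]J\ell .
\end{gathered}
\end{equation}
Then $|\beta|\<|\ell|=O(|y|)$, and $F_0$ vanishes on $\cC\oplus J\cC$. Suppose that
\begin{equation}
\label{cond}
 \cV=\mu(x)+\sF(x)W,\qquad \sF(x)=F_0+\sY(x),
\end{equation}
where the rows of $\sY(x)$ lie in $\cM_T\ominus\cC$, so that $\sY J\sY^*=0$. The Fock space and the vacuum factorize over $\cC\oplus J\cC$ and its orthogonal complement. Thus $H_T$ is a direct integral over $x$ of the Gaussian costs treated in Lemma~\ref{lem:gauss}.

Every scheduled controller has the form (\ref{cond}) with $\cC=\cC_T$, $\mu=y+L_T\bE(u|x)$ and $\sY=L_T\tilde k$, where the operator $\tilde k$ has the rows $\tilde k_t:=k_t-\sP[\cC_T]k_t$.

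\section{Performance criteria and commutator constants}
\label{sec:const}

The QEF is $\Xi_T:=\bE\re^{\theta H_T}$. The optimal growth rates are
\begin{equation}
\label{Ups}
 \Ups_{\rm aff}(\theta),\ \Ups_{\rm sch}(\theta):=\liminf_{T\to\infty}\tfrac1T\inf_u\ln\Xi_T,
\end{equation}
with the infimum over affine and scheduled controllers, respectively. \cite{VJP_2019} start a stabilizing LTI controller in the invariant state of the closed loop. This adds to $\cV$ a function of the innovations at negative times, which commute with and are independent of the other terms. By Lemma~\ref{lem:gauss}(a), the addition cannot decrease the QEF. Hence $\Ups_{\rm aff}$ is also a lower bound for their problem.

Let $M:=F^*F$, and let $\Pi(\lambda)$ be the orthogonal projection onto $\ker\Lambda(i\lambda)^*$. Consider the Hermitian function
\begin{equation}
\label{Gamma}
 \Gamma:=G[J,M]G^*=\Lambda FG^*+(\Lambda FG^*)^*
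\end{equation}
and the following integrals over the frequency axis:
\begin{equation}
\label{const}
\begin{aligned}
 \Ups_0&:=\tfrac1{4\pi}\int\Tr M\,\rd\lambda,&
 \sigma&:=\tfrac1{8\pi}\int\|[J,M]\|_2^2\rd\lambda,\\
 \gamma&:=\tfrac1{4\pi}\int\|\Gamma\|_2^2\rd\lambda,&
 \gc&:=\tfrac1{2\pi}\int\|\Gamma\Pi\|_2^2\rd\lambda .
\end{aligned}
\end{equation}
The first two are the mean and variance rates of $H_T$ under LQG control \citep{VPJ_2017}. Since $\Pi\Gamma\Pi=0$, we have $\gc\<\gamma$. The matrix $[J,M]$ anticommutes with $J$, so its compressions to the orthogonal ranges of $G^*$ and $JG^*$ have equal norms. Hence $\gamma\<\sigma$.

\begin{lem}
\label{lem:gen}
Let $K^\rT S=0$, $B_1:=SBD^\rT$ and $B_2:=SBJD^\rT$. If $B_1^\rT B_2+B_2^\rT B_1\ne0$, then $\gamma>0$. If $\rank B_2=\rank S$ and $\ker B_2\not\subset\ker B_1$, then $\gc>0$.\hfill$\square$
\end{lem}
\begin{pf}
As $s=i\lambda\to\infty$, we have $s\Lambda\to B_2^\rT$ by (\ref{PR}), and $sFG^*\to B_1+Kcb$. Therefore $s^2\Lambda FG^*\to B_2^\rT B_1$, which proves the first claim. In the second case, $\rank\Lambda=\rank B_2$ for large $\lambda$, so $\Pi\to\sP[\ker B_2]$ and $s^2\Gamma\Pi\to B_2^\rT B_1\sP[\ker B_2]$. This limit is nonzero because $B_2^\rT$ is injective on the range of $S$.\hfill$\blacksquare$
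\end{pf}

For a nonsingular $\Theta$, the choice of the plant-field coupling makes $B$ an arbitrary matrix, and then $BD^\rT$ and $BJD^\rT$ are arbitrary as well. For conventional weights, the first condition of Lemma~\ref{lem:gen} thus holds for all $B$ outside a proper algebraic subset. So does the second if $\rank S<r$. This is the meaning of ``generically'' above.

\section{Optimal QEF growth rates to second order}
\label{sec:QEF}

The following scheduled controller works on the blocks $\iota_j:=[(j-1)^2,j^2)$, $j\>1$, with indicators $\chi_j$. Let $x_j$ be the projection of the white noise $\rd\cI/\rd t$ onto $G\cC_{\iota_j}$. At time $j^2$, compute
$$
 \alpha_j:=\chi_j(I-\Pi)GMG^*x_j,\qquad \beta_j:=\chi_j\Gamma x_j,
$$
and $h_j:=\beta_j/|\beta_j|$, with $0/0:=0$. Note that $h_j\perp G\cC_{\iota_j}$ since $\Pi\Gamma\Pi=0$. Let $w_j\in L^2(\iota_{j+1},\mR^d)$ be a constant function of unit norm, and set
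\begin{equation}
\label{ctrl1}
 u:=g\sum_{j\>1}w_j\int_{\iota_j}h_j^\rT(\rd\cI-\theta\alpha_j\rd t),
\end{equation}
where $g:=\theta^{-1/2}-1-\sup_T\|F_T\|$. This is LQG control with a piecewise constant bias. The bias measures a correlation between the classical and the remaining parts of the record on the preceding block.

\begin{thm}
\label{th:QEF}
Under (A1)--(A3), as $\theta\to0+$,
\begin{align}
\label{aff}
 \Ups_{\rm aff}(\theta)&=\Ups_0\theta+\tfrac12\sigma\theta^2+O(\theta^3),\\
\label{sch}
 \Ups_{\rm sch}(\theta)&=\Ups_0\theta+\tfrac12\big(\sigma-\tfrac13\gc\big)\theta^2+O(\theta^{5/2}).
\end{align}
The same expansions hold for $\limsup_{T\to\infty}T^{-1}\ln\Xi_T$ under the LQG controller and under (\ref{ctrl1}), respectively. The controller (\ref{ctrl1}) is independent of $T$ and keeps the second moments of $X$ and $U$ bounded. If $\gc>0$, it strictly outperforms all affine controllers for every sufficiently small $\theta>0$.\hfill$\square$
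\end{thm}
\begin{pf}
Constants in $O(\cdot)$ depend only on the plant and the weights, while those in $O_\theta(\cdot)$ may depend on $\theta$. We use the notation $\sD$, $\kappa$, $\Psi$, $f_\theta$, $v$ of Appendix~\ref{app:gauss}. For the splitting (\ref{split}), $F_TJF_T^*=F_0JF_0^*$ and $F_TF_T^*=F_0F_0^*+F_1F_1^*$, so that
\begin{equation}
\label{vsplit}
 v(F_T)=v(F_0)+\bE|\ell|^2+\tfrac12\|F_1^*F_1\|_2^2 .
\end{equation}
For both choices of $\cC$ made below, Lemma~\ref{lem:sym} shows that the map $x\mapsto\beta$ has the symbol $G^*\Gamma\Pi G$, and that
\begin{equation}
\label{lims}
 \tfrac1{2T}\|F_T\|_2^2\to\Ups_0,\quad \tfrac1Tv(F_T)\to\sigma,\quad \tfrac1T\bE|\beta|^2\to\gc .
\end{equation}
In the lower bounds, we may assume $\Xi_T<\infty$.

\emph{Step 1: affine controllers.} The functional $v(\sF)$ is a convex quadratic form in $\sF^*\sF$. Its tangent at $F_0^*F_0$ gives
$$
 v(F_0+\sY)\>v(F_0)-2\|F_0\|^2(2\|F_0\|_2\|\sY\|_2+\|\sY\|_2^2).
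$$
Together with Lemma~\ref{lem:gauss}(c), this implies, for small $\theta$,
\begin{align}
\nonumber
 f_\theta(F_0+\sY)\>{}&\tfrac\theta2\|F_0\|_2^2+\tfrac{\theta^2}2v(F_0)+\theta\bra F_0,\sY\ket_2\\
\label{flow}
 &+\tfrac\theta4\|\sY\|_2^2-O(\theta^3T).
\end{align}
For an affine controller, take $\cC=\{0\}$, so that $F_0=F_T$ and $\sY=L_Tk$. Since $k_t\in\cM_t^d$, Lemma~\ref{lem:LQ} gives $\bra F_T,\sY\ket_2=O(\|\sY\|_2)$. Also $\ln\Xi_T\>f_\theta$ by Lemma~\ref{lem:gauss}(a). Hence, for all $T\>1$ and small $\theta\>0$,
\begin{equation}
\label{afflow}
 \ln\Xi_T\>\tfrac\theta2\|F_T\|_2^2+\tfrac{\theta^2}2v(F_T)-O(\theta^3T+1).
\end{equation}
For $u=0$, Lemma~\ref{lem:gauss}(c) gives the matching upper bound. This proves (\ref{aff}).

\emph{Step 2: lower bound for scheduled controllers.} Let $\cC=\cC_T$ and $T\>\theta^{-2}$. Write $\Xi(x)$ for the conditional QEF. Let $\tE$ be the expectation after the law of $x$ is given a density proportional to $\re^{\theta|y|^2/2}$. By Jensen's inequality,
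\begin{align}
\nonumber
 \ln\Xi_T\>{}&\tfrac\theta2\|F_1\|_2^2+\tfrac{\theta^2}4\|F_1^*F_1\|_2^2\\
\label{jensen}
 &+\tE\big(\ln\Xi(x)-\tfrac\theta2|y|^2\big).
\end{align}
Under $\tE$, the record is Gaussian with a covariance $I+\Sigma$, where $\Sigma\succcurlyeq0$ and $\|\Sigma\|=O(\theta)$. Consider $\zeta(t):=W(\sP[\cM_T]a_t)$. Its covariance with $W(h)$, $h\in\cM_t$, is at most $(|\sP[\cM_t]a_t|+\|\Sigma\||a_t|)|h|$, while $\tE W(h)^2\>|h|^2$. By Lemma~\ref{lem:LQ}, the conditional mean $\hat\zeta(t)$ given the record up to $t$ satisfies
\begin{equation}
\label{pred}
 \tE|\hat\zeta|^2=O(\theta^2T).
\end{equation}
The same argument gives (\ref{pred}) for the conditional mean $\hat\zeta_1(t)$ of $\zeta_1(t):=(L_T^*y)(t)=W(\sP[\cC_T]a_t)$ given the variables in $\cC_t$.

Put $\rho^2:=\tE(|\mu-y|^2+\|\sY\|_2^2)=\tE|L_Tu|^2$. This is finite because $\bE\Xi(x)<\infty$ and
\begin{equation}
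\label{crude}
 \ln\Xi(x)\>\tfrac\theta2(|\mu|^2+\|\sF\|_2^2).
\end{equation}
Since $u$ is adapted, (\ref{pred}) and Lemma~\ref{lem:LQ} imply
\begin{equation}
\label{cross}
 \tE(\bra y,\mu-y\ket+\bra F_0,\sY\ket_2)=\tE\bra\zeta,u\ket=O(\theta\rho\sqrt T).
\end{equation}
From (\ref{jensen}), (\ref{crude}) and (\ref{cross}),
$$
 \ln\Xi_T\>\tfrac\theta2\|F_T\|_2^2+\tfrac\theta2\rho^2-O(\theta^2\rho\sqrt T).
$$
This already exceeds the required bound unless $\rho^2=O(\theta T)$, which we now assume.

Finiteness of $\Xi(x)$ limits the gain. Indeed, $\sD\succ0$ implies $\theta\|\sF\|^2\<1+\theta\|\Psi\|$, and $\|\Psi\|=O(1+\|\sY\|)$ since $\sY J\sY^*=0$. Hence, almost surely,
\begin{equation}
\label{gain}
 \|\sY\|\<\theta^{-1/2}+O(1).
\end{equation}
We have $\sF^*y=\ell+\sY^*y$ and $\Psi y=F_0J\sF^*y+\sY\beta$. By (\ref{gain}),
$$
 \theta|\Psi y|^2\<|\beta|^2+O(\sqrt\theta)(|y|^2+|\sY^*y|^2).
$$
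Using $\bra\mu,\sD^{-1}\mu\ket\>2\bra y,\mu\ket-\bra y,\sD y\ket$ and (\ref{kappa}), we obtain
\begin{align}
\nonumber
 \bra\mu,\sD^{-1}\mu\ket\>{}&2\bra y,\mu\ket-|y|^2+\theta|\sF^*y|^2-\tfrac{\theta^2}3|\Psi y|^2\\
\nonumber
 \>{}&|y|^2+2\bra y,\mu-y\ket+\theta\big(|\ell|^2-\tfrac13|\beta|^2\big)\\
\label{mulow}
 &+2\theta\bra y,\sY\ell\ket-O(\theta^{3/2})|y|^2 .
\end{align}

It remains to estimate the mean of $\bra y,\sY\ell\ket=\bra\zeta_1,\tilde k\ell\ket$. By (\ref{gain}) and Lemma~\ref{lem:LQ}, $\|\tilde k\|=O(\theta^{-1/2})$. Together with (\ref{pred}) and $\tE|\ell|^2=O(T)$, this gives $\tE\bra\hat\zeta_1,\tilde k\ell\ket=O(\sqrt\theta T)$. For the other part, condition on the variables in $\cC_t$, which determine $\tilde k_t$. By Gaussianity, the conditional mean of $(\zeta_1(t)-\hat\zeta_1(t))\otimes\ell$ is deterministic. Its norm is $O(|a_t|)$ because $\ell$ has a bounded covariance operator. Hence $\tE\bra\zeta_1-\hat\zeta_1,\tilde k\ell\ket=O(\rho\sqrt T)=O(\sqrt\theta T)$.

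Now insert (\ref{flow}) and (\ref{mulow}) into (\ref{jensen}) by means of (\ref{formula}). The terms (\ref{cross}) contribute $O(\theta^{5/2}T)$. Replacing $\tE$ with $\bE$ changes the means of $|\ell|^2$ and $|\beta|^2$ by $O(\theta T)$. In view of (\ref{vsplit}),
\begin{equation}
\label{schlow}
 \ln\Xi_T\>\tfrac\theta2\|F_T\|_2^2+\tfrac{\theta^2}2\big(v(F_T)-\tfrac13\bE|\beta|^2\big)-O(\theta^{5/2}T).
\end{equation}

\emph{Step 3: upper bound for (\ref{ctrl1}).} Let $N$ be the largest integer with $N^2<T$, and let $\cC:=\bigoplus_{j\<N}\cC_{\iota_j}$. Let $\sG$ and $\sH$ be the contractions on $\mR^N$ with the columns $L_Tw_j$ and $G^*h_j$. Only $\sH$ depends on $x$. Put
$$
 \hat\alpha:=G^*\sum_{j\<N}\alpha_j,\qquad \hat\beta:=G^*\sum_{j\<N-2}\beta_j .
$$
Then (\ref{cond}) holds with $\sY=g\sG\sH^*$ and $\mu=y-\theta\sY\hat\alpha$. The choice of $g$ gives $\|\sF\|\<\theta^{-1/2}-1$, so that
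\begin{equation}
\label{Dlow}
 \sD\succcurlyeq\sqrt\theta I,\qquad \|\theta\Psi\|=O(\sqrt\theta).
\end{equation}
These bounds persist along $F_0+t\sY$, $0\<t\<1$. The derivatives of $\Phi$ and $\Psi$ in $t$ have rank at most $2N$ and norm $O_\theta(1)$. Differentiation of (\ref{formula}) therefore shows that $f_\theta(\sF)=f_\theta(F_0)+O_\theta(\sqrt T)$ uniformly in $x$.

Let $\eta:=\sG^*y$, $\delta:=\sP[\cM_T]\ell-\hat\alpha$ and $z:=(\eta,\delta,\beta-\hat\beta)$. The map $x\mapsto z$ is linear, independent of $\theta$, and has norm $O(1)$. Moreover, $\bE|z|^2=o(T)$. For $\eta$, this follows from $N=o(T)$. For the other two components it follows from Lemma~\ref{lem:sym}, since $\sP[\cM_T]\ell$ and $\hat\alpha$ share the symbol $G^*(I-\Pi)GMG^*\Pi G$, while $\beta$ and $\hat\beta$ share $G^*\Gamma\Pi G$.

Since $\sF^*y=\ell+g\sH\eta$, the residual $\varrho:=\mu-\sD y$ equals
$$
 \varrho=\theta\sY\delta+\theta F_0\ell+\theta g\sF\sH\eta-(\kappa-I)y .
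$$
Thus $|\varrho|=O(\theta|y|+|z|)$. Completion of the square gives
\begin{align}
\nonumber
 \bra\mu,\sD^{-1}\mu\ket={}&|y|^2+\theta|\ell|^2-\bra y,(\kappa-I)y\ket+\bra\varrho,\sD^{-1}\varrho\ket\\
\label{exact}
 &+2\theta g\bra\sH\eta,\delta\ket+\theta g^2|\sH\eta|^2 .
\end{align}
By (\ref{Dlow}), $\bra y,(\kappa-I)y\ket\>\frac13\theta^2|\Psi y|^2-O(\theta^2)|y|^2$, where
$$
 \Psi y=F_0J(\ell+g\sH\eta)+g\sG\sH^*\beta .
$$
The definition of $h_j$ gives $|\sH^*\hat\beta|=|\hat\beta|$. The functions $w_j$ with $j\<N-2$ vanish after time $T-2N+1$, and $L$ is an exponentially stable isometry. Hence $|\sG\sH^*\hat\beta|\>(1-\sqrt\theta)|\hat\beta|$ for large $T$. It follows that $\sqrt\theta|\Psi y|\>|\beta|-O(\sqrt\theta|y|+|z|)$, and so
$$
 \theta|\Psi y|^2\>|\beta|^2-O(\theta^{1/2}|y|^2+\theta^{-1/2}|z|^2).
$$
Substitution into (\ref{exact}) yields
\begin{align*}
 \theta\bra\mu,\sD^{-1}\mu\ket\<{}&\theta|y|^2+\theta^2\big(|\ell|^2-\tfrac13|\beta|^2\big)\\
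 &+O(\theta^{5/2})|y|^2+O(\sqrt\theta)|z|^2 .
\end{align*}
The right-hand side is a nonnegative quadratic form $\bra x,\sA x\ket$ with $\|\sA\|=O(\sqrt\theta)$, and $\ln\bE\re^{\bra x,\sA x\ket/2}=-\frac12\Tr\ln(I-\sA)$. The term with $z$ has trace $o(T)$. The rest of $\sA$ has norm $O(\theta)$ and trace $O(\theta T)$. Expand the logarithm, add $f_\theta(F_0)$ from Lemma~\ref{lem:gauss}(c), and use (\ref{vsplit}). This gives the reverse of (\ref{schlow}) up to $O(\theta^{5/2}T)+o(T)$, and (\ref{lims}) proves (\ref{sch}).

Finally, $\bE|u(t)|^2\<g^2(1+\theta^2\bE|\alpha_j|^2)/(2j+1)=O_\theta(1)$ on $\iota_{j+1}$. As $A_2$ is Hurwitz, the second moments are bounded.
\hfill$\blacksquare$
\end{pf}

\section{Tail probabilities of the cost}
\label{sec:tail}

The QEF gives only an upper bound for the tail of the cost. We now compare the probabilities
$$
 p_T(\eps):=\bP\big(H_T\>(\Ups_0+\eps)T\big)
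$$
themselves. As in \cite{VPJ_2017}, $\bP$ is the spectral distribution of the observable $H_T$, which in general does not commute with the record. No classical part of the record is needed here.

For a symmetric Hilbert--Schmidt operator $\sM$ on $\cH$, let $Q(\sM)$ be the Wick ordered form $\frac12{:}\bra W,\sM W\ket{:}$; see Appendix~\ref{app:pair}. Suppose $\gamma>0$, and put
\begin{gather*}
 M_T:=F_T^*F_T,\qquad \Gamma_T:=\sP[\cM_{T-1}][J,M_T]\sP[\cM_{T-1}],\\
 \beta_T:=\|\Gamma_T\|_2/\sqrt2,\qquad Y:=Q(\Gamma_T)/\beta_T .
\end{gather*}
By Lemma~\ref{lem:sym}, $\beta_T^2/T\to\gamma$. The variable $Y$ is a double Wiener--Ito integral of the innovation over $[0,T-1]$. By (\ref{wick}), it has unit variance, and
\begin{equation}
\label{ab}
 \bE(YQ(M_T))=\alpha_T+i\beta_T
\end{equation}
for a real $\alpha_T=O(\sqrt T)$. Let $w$ be a constant function on $[T-1,T]$, zero elsewhere, with $|L_Tw|=1$. We add one pulse to the LQG control:
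\begin{equation}
\label{ctrl2}
 u:=\theta^{-1/2}(Y-\theta\alpha_T)w,\qquad \theta:=\eps/(\sigma-\tfrac13\gamma).
\end{equation}
The resulting cost is a quartic polynomial in the fields. What follows holds for each of its self-adjoint extensions from the finite-particle vectors, such as the Friedrichs extension.

\begin{thm}
\label{th:tail}
Suppose (A1)--(A3) hold and $\gamma>0$. Then, as $\eps\to0+$,
\begin{equation}
\label{tail1}
 \liminf_{T\to\infty}\tfrac1T\inf_{u\ {\rm affine}}\ln p_T(\eps)\>-\frac{\eps^2}{2\sigma}-O(\eps^3),
\end{equation}
whereas the horizon-dependent controllers (\ref{ctrl2}) satisfy
\begin{equation}
\label{tail2}
 \limsup_{T\to\infty}\tfrac1T\ln p_T(\eps)\<-\frac{\eps^2}{2(\sigma-\gamma/3)}+O(\eps^{5/2}).
\end{equation}
\hfill$\square$
\end{thm}
\begin{pf}
\emph{Step 1: affine controllers.} In this step, $\theta$ is a free variable. Take any sequence of horizons $T\to\infty$ and affine controllers. It suffices to prove (\ref{tail1}) along a subsequence. Put $m_j:=(\Ups_0+\eps+j\eps^2)T$ for $j=0,1,2$. The concave function $\theta m_2-\ln\Xi_T$ vanishes at $\theta=0$. By (\ref{afflow}) and (\ref{lims}), it is negative (possibly $-\infty$) at $\theta=4\eps/\sigma$ for large $T$, and
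\begin{equation}
\label{leg}
 \sup_{\theta\>0}(\theta m_2-\ln\Xi_T)\<\big(\tfrac{\eps^2}{2\sigma}+O(\eps^3)\big)T+o(T).
\end{equation}
If $\bE H_T\>m_1$, let $\theta_T:=0$. Otherwise, let $\theta_T>0$ solve $\partial_\theta\ln\Xi_T=m_1$. A solution exists by the negativity just noted, since $\ln\Xi_T$ tends to infinity at a finite endpoint of its domain. Tilt the law of $H_T$ by $\re^{\theta_TH_T}$, and let $\bar m=\max(m_1,\bE H_T)$ be the tilted mean.

We claim that, along a subsequence, the tilted law of $H_T/\bar m$ converges to a law whose support contains $1$. Since $\sY J\sY^*=0$ and $\|F_T+\sY\|_2^2\<2\bar m$, we have $\|\Psi\|_2=O(\sqrt{\bar m})$. By Lemma~\ref{lem:gauss}(b), the Laplace transform of the tilted law at $s>0$ is given by (\ref{formula}) with the parameter $-s/\bar m$ and some data $(\tilde\mu,\tilde\Phi,\Psi)$. There $\sD\succcurlyeq I$, and $\kappa-I$ and $\ln\sinc$ have trace norms $O(s^2/\bar m)$. Replacing $\Psi$ with zero thus changes the transform by $o(1)$. So the limit laws are those of $|\varsigma|^2/(2\bar m)$, where $\varsigma$ is a classical Gaussian vector with mean $\tilde\mu$ and covariance $\tilde\Phi$.

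This variable has mean $1$ and variance at most $2\|\tilde\Phi\|/\bar m\<4$. Pass to a subsequence on which its law and $\|\tilde\Phi\|/\bar m$ converge. If the latter limit is zero, the limit law is concentrated at $1$. Otherwise, split off a leading eigendirection of $\tilde\Phi$. The limit law is then the convolution of the law of a squared nondegenerate Gaussian variable with a law on $[0,\infty)$. Its support is a half-line, which contains its mean $1$. This proves the claim.

The event $m_0/m_1<H_T/\bar m<m_2/m_1$ therefore has a tilted probability bounded away from zero. On this event, $H_T\>m_0$ and $\theta_TH_T\<\theta_Tm_2$. Undoing the tilt and applying (\ref{leg}) gives (\ref{tail1}).

\emph{Step 2: an approximate evolution.} Now use (\ref{ctrl2}), and drop the subscript of $\alpha_T$, $\beta_T$. The centred cost $\hat H:=H_T-\frac12\|F_T\|_2^2$ is
$$
 \hat H=Q(M_T)+\tfrac1{\sqrt\theta}W(h)(Y-\theta\alpha)+\tfrac1{2\theta}(Y-\theta\alpha)^2 .
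$$
Here $h:=F_T^*L_Tw$ has norm $O(1)$, and $W(h)$ commutes with $Y$ by nondemolition. The exponential moments of $\hat H$ need not exist. We construct instead an approximate solution of $\psi'=\hat H\psi$ which starts at the vacuum $\upsilon$, and estimate it with an exponential weight in the manner of \cite{CT_1973}.

Conjugation by $\re^{i\varphi Y/2}$ fixes $Y$ and $W(h)$ and replaces $F_T$ with $F_T(I-\varphi J\Gamma_T/\beta)$. Since $\Tr(M_TJ\Gamma_T)=-\beta^2$, it follows for $|\varphi|\<\theta\beta$ that
\begin{equation}
\label{gauge}
 \re^{-i\varphi Y/2}\hat H\re^{i\varphi Y/2}=\hat H+\varphi\beta+O(\theta^2T)+Q(\sM_\varphi),
\end{equation}
where the $O$-term is a scalar, $\|\sM_\varphi\|=O(\theta)$ and $\|\sM_\varphi\|_2=O(\theta\sqrt T)$. For a constant $c_0\>0$ chosen below, let
$$
 \tau(s):=1-\sqrt\theta-\tfrac2\theta(1+c_0\sqrt\theta)s,\quad
 \varphi(s):=-2\beta\int_0^s\tau(t)\rd t
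$$
on $[0,s_1]$, where $\tau(s_1)=\sqrt\theta$. Then $s_1\<\theta/2$ and $|\varphi|\<\theta\beta$ for any $c_0$. Let $\sA(s)$ be the operator (\ref{gauge}) plus $i\beta\tau Y$.

Let $\sN$ be the number operator and $\sP_0$ the projection onto $\sN\<\theta T$. On its range, solve the equation $\phi'=\sP_0\sA\phi$, $\phi(0)=\upsilon$, whose generator is bounded. The vector $\psi:=\re^{i\varphi Y/2}\phi$ lies in the domain of every power of $\sN$, and hence of $\hat H$. It satisfies
\begin{equation}
\label{approx}
 \psi'=\hat H\psi-\varrho,\qquad \varrho:=\re^{i\varphi Y/2}(I-\sP_0)\sA\phi .
\end{equation}

\emph{Step 3: the weighted estimate.} Define $\lambda(s)$ by $\tanh\lambda=\tau$, and put $\ch:=\cosh\lambda$ and $\tilde\phi:=\re^{\lambda\sN/2}\phi$. A subscript $\lambda$ denotes the conjugation $\re^{\lambda\sN/2}(\cdot)\re^{-\lambda\sN/2}$, and $\bra\cdot\ket$ is the expectation in the state $\tilde\phi/|\tilde\phi|$. With $\bar n:=\frac12\bra\sN\ket$,
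\begin{equation}
\label{dnorm}
 (\ln|\tilde\phi|)'=\Re\bra\sA_\lambda\ket-\tfrac2\theta(1+c_0\sqrt\theta)\ch^2\bar n .
\end{equation}
Let $z_1:=Y\upsilon$. By (\ref{ab}), there is a two-particle vector $z_2\perp z_1$ with $|z_2|\<1$ such that
\begin{gather*}
 Q(M_T)\upsilon=(\alpha+i\beta)z_1+\omega z_2,\\
 \omega:=(v(F_T)-\alpha^2-\beta^2+\sqrt\theta T)^{1/2}.
\end{gather*}
As matrices, these vectors satisfy $\|z_j\|^2=O(1/(\sqrt\theta T))$. Let $\pb_j:=\pb(z_j)$ be the pair annihilators, $n_j:=\bra\pb_j^\dagger\pb_j\ket$, $\pq:=\pb_1^\dagger+\pb_1$ and $\pp:=i(\pb_1^\dagger-\pb_1)$. Since $\sN\<\theta T$ on $\tilde\phi$, Lemma~\ref{lem:pair} gives
\begin{equation}
\label{bos}
 n_1+n_2\<(1+O(\sqrt\theta))\bar n,\quad \bra\pq^2+\pp^2\ket\<4n_1+O(1).
\end{equation}

Call a quantity \emph{small} if its modulus is at most
$$
 O(\theta^{-1/2}\ch^2(\bar n+1)+\theta^{3/2}T),
$$
with a constant independent of $c_0$. For example, $\ch\sqrt{\theta(\bar n+1)T}$ is small. The following contributions to $\Re\bra\sA_\lambda\ket$ are small.
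\begin{itemize}
\item The number conserving part of $Q(M_T)$ gives $O(\bar n)$.
\item By Lemma~\ref{lem:pair}, $Q(\sM_\varphi)$ gives $O(\ch\theta\sqrt{\bar nT}+\theta\bar n)$.
\item The operator $(Y-\theta\alpha)_\lambda$ and its adjoint map the state to vectors of norm $O(\ch\sqrt{\bar n+1}+\theta\sqrt T)$. For the adjoint of $W(h)_\lambda$, the norm is $O(\ch\sqrt{\bar n+1})$. Hence the term of $\hat H$ containing $W(h)$ is small.
\item The number conserving part $Y-\pq$ is $O(\sN/\sqrt T)$ and maps the state to a vector of norm $O(\sqrt{\theta\bar n})$. Hence replacing $Y$ with $\pq$ in the square makes a small error. In $i\beta\tau Y$, it leaves the real part unchanged.
\end{itemize}
Since $\pq_\lambda=\ch(\pq-i\tau\pp)$, we conclude that, up to small terms, $\Re\bra\sA_\lambda\ket-\varphi\beta$ is the sum of the left-hand sides of
\begin{align*}
 \ch\alpha\bra\pq\ket+\tfrac1{2\theta}\bra(\ch\pq-\theta\alpha)^2\ket
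 &=\tfrac{\ch^2}{2\theta}\bra\pq^2\ket+\tfrac\theta2\alpha^2,\\
 \ch\beta(1+\tau^2)\bra\pp\ket-\tfrac{\ch^2\tau^2}{2\theta}\bra\pp^2\ket
 &\<\tfrac{\ch^2}{2\theta}\bra\pp^2\ket+\tfrac\theta2\beta^2(1+\tau^2),\\
 \ch\omega\bra\pb_2^\dagger+\pb_2\ket
 &\<\tfrac{2\ch^2}\theta n_2+\tfrac\theta2\omega^2 .
\end{align*}
By (\ref{bos}), a large enough $c_0$ makes the last term of (\ref{dnorm}) absorb all multiples of $\ch^2\bar n$. As $\ch=O_\theta(1)$,
$$
 (\ln|\tilde\phi|)'\<\tfrac\theta2(v(F_T)+\beta^2\tau^2)+\varphi\beta+O(\theta^{3/2}T)+O_\theta(1).
$$
Up to factors $1+O(\sqrt\theta)$, we have $s_1=\theta/2$, and the integrals of $\tau^2$ and $\varphi$ over $[0,s_1]$ are $\theta/6$ and $-\beta\theta^2/6$. Therefore
\begin{equation}
\label{final}
 \ln|\tilde\phi(s_1)|\<\tfrac{\theta^2}4\big(v(F_T)-\tfrac13\beta^2\big)+O(\theta^{5/2}T)+O_\theta(1),
\end{equation}
and $\ln|\tilde\phi|\<O(\theta^2T)+O_\theta(1)$ on $[0,s_1]$.

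\emph{Step 4: the tail bound.} The operator $\sA$ changes the particle number by at most four, $\|\sA\sP_0\|$ grows polynomially in $T$, and $\lambda\>\sqrt\theta$. Hence
$$
 \ln|\varrho|\<-\tfrac12\theta^{3/2}T+O(\theta^2T)+o(T)
$$
on $[0,s_1]$. Let $\sE$ be the spectral projection of $\hat H$ onto $[a,\infty)$, where $a:=(\Ups_0+\eps)T-\frac12\|F_T\|_2^2=\eps T+o(T)$. Integrating the derivative of $\re^{-s\hat H}\sE\psi(s)$ with the aid of (\ref{approx}) gives
$$
 \sqrt{p_T(\eps)}=|\sE\upsilon|\<\re^{-s_1a}|\tilde\phi(s_1)|+\int_0^{s_1}|\varrho|\rd s .
$$
For small $\eps$, the bound on the integral is exponentially smaller than that on the first term. By (\ref{final}), the left-hand side of (\ref{tail2}) is at most $-\theta\eps+\frac12(\sigma-\frac13\gamma)\theta^2+O(\theta^{5/2})$. The choice of $\theta$ in (\ref{ctrl2}) completes the proof.
\hfill$\blacksquare$
\end{pf}

\section{Two examples with a damped cavity}
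\label{sec:ex}

Let $\Theta=\bJ:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, $A=-I_2$ and $d=1$, with an arbitrary $E$. In both examples, (A1) and (A2) hold with $P=I_2$ and $b=0$. The record carries no information about the current plant state, and the LQG control is zero.

First consider one homodyne detector: $J=\bJ$, $B=-\sqrt2I_2$, $D=[1\ \ 0]$ and $C=\sqrt2D$. Let $\cV^\rT\cV=\frac12(X_1+X_2)^2+U^2$. Then $[J,M]=\frac2{1+\lambda^2}\mathrm{diag}(1,-1)$ and $\Gamma=\frac2{1+\lambda^2}$, so $\Ups_0=\sigma=\gamma=\frac12$. To leading order, the tail exponent is at most $\eps^2$ for affine feedback and at least $\frac32\eps^2$ for (\ref{ctrl2}).

Next consider two ports, on which different quadratures are measured. Let $J=\mathrm{diag}(\bJ,\bJ)$, $B=-[I_2\ \ I_2]$ and $C=I_2$, and let $D$ select the first and fourth channels. Take $\cV^\rT\cV=X_1^2+U^2$. Then $\Pi=\mathrm{diag}(1,0)$, and $\Gamma$ has a zero diagonal and off-diagonal entries $-1/(1+\lambda^2)$. Hence $\Ups_0=\sigma=\frac12$, $\gc=\frac14$, and
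$$
 \Ups_{\rm aff}=\tfrac12\theta+\tfrac14\theta^2+O(\theta^3),\quad
 \Ups_{\rm sch}=\tfrac12\theta+\tfrac5{24}\theta^2+O(\theta^{5/2}).
$$

\section{Conclusion}
\label{sec:conc}

The optimality of linear feedback in risk-sensitive control does not carry over to the QEF, even for a single controller with perfect recall. For small $\theta$, we have found the optimal affine and scheduled growth rates to second order, and they differ by $\gc\theta^2/6$. Whenever $\gamma>0$, nonlinear feedback also gives a strictly better exponent for small overruns of the cost rate. The optimum over all nonlinear controllers, and the size of the gaps for large $\theta$ or $\eps$, are not determined here.

\appendix

\section{QEF of a displaced Gaussian process}
\label{app:gauss}

Let $\cV=\mu+\sF W$, where $\mu$ is deterministic and $\sF$ is Hilbert--Schmidt, and let $\Xi(\theta):=\bE\re^{\theta|\cV|^2/2}$. Put
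\begin{gather*}
 \Phi:=\sF\sF^*,\quad \Psi:=\sF J\sF^*,\quad \kappa:=\theta\Psi\cot(\theta\Psi),\quad \sD:=\kappa-\theta\Phi,\\
 v(\sF):=\tfrac12\Tr(\Phi^2+\Psi^2)=\tfrac14\|[J,\sF^*\sF]\|_2^2 .
\end{gather*}
Since $\Psi$ is skew-adjoint, the bounds for $t\coth t$ give
\begin{equation}
\label{kappa}
 I\preccurlyeq\kappa\preccurlyeq I-\tfrac13\theta^2\Psi^2,\qquad \|\kappa\|\<1+\|\theta\Psi\| .
\end{equation}
For $\mu=0$ and $\ker\Psi=\{0\}$, formula (\ref{formula}) and the Riccati equation in (\ref{ric}) are due to \cite{VPJ_2019,VPJ_2021}. We need the following form of these results.

\begin{lem}
\label{lem:gauss}
(a) For real $\theta$, $\Xi(\theta)<\infty$ if and only if $\sD\succ0$. In this case,
\begin{equation}
\label{formula}
\begin{aligned}
 \ln\Xi&=f_\theta(\sF)+\tfrac\theta2\bra\mu,\sD^{-1}\mu\ket,\\
 f_\theta(\sF)&:=-\tfrac12\Tr(\ln\sinc(\theta\Psi)+\ln\sD).
\end{aligned}
\end{equation}
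(b) If $\Xi(\theta)<\infty$, then $\ln(\Xi(\theta+s)/\Xi(\theta))$, $s\<0$, is given by (\ref{formula}) with the parameter $s$ and data $(\mu_\theta,\Phi_\theta,\Psi)$, where $\Phi_\theta\succcurlyeq0$ and $\Tr\Phi_\theta+|\mu_\theta|^2=2(\ln\Xi)'(\theta)$.

(c) If $\theta\>0$ and $\sD\succ0$, then $f_\theta(\sF)\>\frac\theta2\|\sF\|_2^2+\frac{\theta^2}2v(\sF)$. The difference is $O(\theta^3\|\sF\|^4\|\sF\|_2^2)$ when $\theta\|\sF\|^2\<\frac14$.\hfill$\square$
\end{lem}
\begin{pf}
Choose an orthonormal basis in which $\Psi$ consists of blocks $\omega\bJ$ and scalar zeros. Then $|\cV|^2$ is a sum of commuting nonnegative operators, one for each block. Suppose first that there are finitely many blocks. For $\theta<0$, Mehler's formula \citep{F_1989} expresses $\re^{\theta(\cV_1^2+\cV_2^2)/2}$ as the average of $\re^{i\sqrt{-\theta}(g_1\cV_1+g_2\cV_2)}/\cosh(\theta\omega)$ over independent centred Gaussian variables $g_1,g_2$ of variance $\tanh(\theta\omega)/(\theta\omega)$. The scalar blocks are classical. Gaussian integration gives (\ref{formula}) for $\theta<0$.

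The matrix $\sD/\theta$ decreases in $\theta>0$. The right-hand side of (\ref{formula}) is real analytic up to the first $\theta$ at which $\sD$ is singular, and diverges there. By Landau's theorem, the Laplace transform of a positive measure is singular at its abscissa of convergence \citep{W_1941}. This proves (a) for finitely many blocks. The general case follows by monotone convergence, since $\sD-I$ is of trace class. In particular, if $\sD\not\succ0$, the least eigenvalues of its sections have a nonpositive limit, and $\Xi=\infty$.

Let $\Delta:=\sD\,\sinc(\theta\Psi)$, $\Phi_\theta:=-\Delta^{-1}\Delta'$ and $\mu_\theta:=\Delta^{-1}\mu$. From $\Delta''=-\Delta\Psi^2$ and $(\theta\sD^{-1})'=(\Delta^{-1})^*\Delta^{-1}$, we obtain
\begin{equation}
\label{ric}
\begin{gathered}
 \Phi_\theta'=\Phi_\theta^2+\Psi^2,\qquad \mu_\theta'=\Phi_\theta\mu_\theta,\\
 2(\ln\Xi)'=\Tr\Phi_\theta+|\mu_\theta|^2,
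\end{gathered}
\end{equation}
with $\Phi_0=\Phi$ and $\mu_0=\mu$. The Hermitian operators $\Phi_\pm:=\Phi_\theta\pm i\Psi$ satisfy $\Phi_\pm'=\frac12(\Phi_\mp\Phi_\pm+\Phi_\pm\Phi_\mp)$. They evolve by congruence and so remain nonnegative. Since (\ref{ric}) is autonomous, (b) follows. Furthermore,
$$
 f_\theta'''=\tfrac12\Tr(\Phi_+^2\Phi_-+\Phi_-^2\Phi_+)\>0,
$$
which proves the inequality in (c). On the complex disc $|\theta|\|\sF\|^2\<\frac12$, the function $f_\theta$ is analytic and is $O(|\theta|\|\sF\|_2^2)$. Cauchy's estimate then bounds the difference.\hfill$\blacksquare$
\end{pf}

\section{Asymptotic traces}
\label{app:sym}

Let $\chi_\iota$ be the indicator of $\iota$, and write $\chi:=\chi_{[0,T]}$. A uniformly bounded family of operators $\sA_T$ has the \emph{symbol} $a\in L^2\cap L^\infty$ if $\|\sA_T-\chi a\|_2^2=o(T)$. In that case, $T^{-1}\|\sA_T\|_2^2\to\frac1{2\pi}\int\|a\|_2^2\rd\lambda$. For example, $F_T$ has the symbol $F$.

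\begin{lem}
\label{lem:sym}
Symbols respect sums, products, adjoints and multiplication by bounded Fourier multipliers. Let $\iota$ run over $o(T)$ disjoint subintervals of $[0,T]$ of total length $T-o(T)$. If $\sA_T$ has the symbol $a$, then
$$
 \sum\chi_\iota a\chi_\iota,\qquad \sA_T\sP\Big[\bigoplus\cM_\iota\Big],\qquad \sA_T\sP\Big[\bigoplus\cC_\iota\Big]
$$
have the symbols $a$, $aG^*G$ and $aG^*\Pi G$, respectively.\hfill$\square$
\end{lem}
\begin{pf}
If $\check a$ is the convolution kernel of $a$, then $\|\chi a-a\chi\|_2^2=2\int\min(|t|,T)\|\check a(t)\|_2^2\rd t=o(T)$. This proves the first assertion.

For a fixed $l$, the interval $[t-l,t+l]$ lies in one $\iota$ for all $t\in[0,T]$ outside a set of measure $o(T)$. The rows of $a$ are translates of fixed square integrable functions. Comparing rows, it thus suffices to show that $\chi_{[-l,l]}$, $\sP[\cM_{[-l,l]}]$ and $\sP[\cC_{[-l,l]}]$ increase strongly to $I$, $G^*G$ and $G^*\Pi G$ as $l\to\infty$. Only the last limit needs an argument. Since $\Lambda$ is rational, there is a real polynomial matrix $p$ such that the columns of $p(i\lambda)$ span $\ker\Lambda(i\lambda)^*$ for almost all $\lambda$. For smooth compactly supported $\phi$, the functions $p(\rd/\rd t)\phi$ have compact support and lie in the range of $\Pi$. If $f$ in this range is orthogonal to all of them, its Fourier transform is annihilated by $p^*$, so $f=0$.\hfill$\blacksquare$
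\end{pf}

\section{Pair operators}
\label{app:pair}

Let $a_j$ be the annihilators for an orthonormal one-particle basis. A two-particle vector $z$ is a complex symmetric matrix with $|z|=\|z\|_2$, and it is created by $\pb(z)^\dagger:=2^{-1/2}\sum z_{jk}a_j^\dagger a_k^\dagger$. Expressing $W$ through $a_j$, $a_j^\dagger$ gives the standard decomposition \citep{D_2017}
$$
 Q(\sM)=\pb(z)^\dagger+\pb(z)+Q_0(\sM),\qquad z=Q(\sM)\upsilon .
$$
Here $|z|\<\|\sM\|_2$ and $\|z\|=O(\|\sM\|)$. The symmetric operator $Q_0(\sM)$ conserves the particle number and has norm $O(k\|\sM\|)$ on the $k$-particle space. By Wick's theorem,
\begin{equation}
\label{wick}
 \bE(Q(\sM')Q(\sM))=\tfrac12\Tr\big(\sM'(\sM+J\sM J+i[J,\sM])\big).
\end{equation}
In particular, $\bE Q(\sF^*\sF)^2=v(\sF)$. Widely spread pairs behave as bosons, as is familiar from quantum central limit theorems \citep{GVV_1989}. We use the following quantitative version.

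\begin{lem}
\label{lem:pair}
Let $z_1\perp z_2$, $|z_j|\<1$ and $\|z_j\|\<\delta$. Then $\pb_j:=\pb(z_j)$ satisfy $[\pb_1,\pb_1^\dagger]\preccurlyeq1+2\delta^2\sN$ and
$$
 \pb_1^\dagger\pb_1+\pb_2^\dagger\pb_2\preccurlyeq\tfrac12\sN(1+4\delta^2\sN).
$$
\hfill$\square$
\end{lem}
\begin{pf}
The identity $[\pb_i,\pb_j^\dagger]=\bra z_i,z_j\ket+2\sum_{k,l}(z_j\bar z_i)_{kl}a_k^\dagger a_l$ gives the first bound. Let $\nu_k$ be the norm of $\pb_1^\dagger\pb_1+\pb_2^\dagger\pb_2$ on the $k$-particle space. It equals the norm of the block operator $(\pb_i\pb_j^\dagger)$ on pairs $(\phi_1,\phi_2)$ of $(k-2)$-particle vectors. If $|\phi_1|^2+|\phi_2|^2=1$, then
\begin{align*}
 \sum_{i,j}\bra\phi_i,\pb_i\pb_j^\dagger\phi_j\ket
 &\<\sum_{i,j}\bra\pb_j\phi_i,\pb_i\phi_j\ket+1+4\delta^2k\\
 &\<\nu_{k-2}+1+4\delta^2k
\end{align*}
by the Cauchy--Schwarz inequality. Since $\nu_0=\nu_1=0$, induction completes the proof.\hfill$\blacksquare$
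\end{pf}

\end{document}
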